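# A Speed Limit for Frequency Growth and Quantum Advantage in the Training of Noisy Quantum Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise damps the high-frequency components of a quantum neural network and makes it classically simulable at most parameter values. Trained parameters need not be typical, so this does not say when training can leave the simulable region. We study this question for Clifford circuits with independently parameterized Pauli rotations, axis-aligned noise of rate $\gamma$, and a normalized sum of Pauli observables. Training is gradient descent on the mean squared error, from uniformly random angles, with step size at most $\gamma/2$. We prove a frequency principle independent of width and depth: at training time $T$, frequencies in the angles well above $T/\gamma^2+1/\gamma$ are negligible with high probability. For $n$-qubit stabilizer inputs, the training run and a test prediction can be computed classically, to constant accuracy and confidence, in time $n^{O(1+T/\gamma)}$ times a polynomial. Conversely, for $\gamma$ below a constant, every quantum circuit with $S$ locations is emulated by a network trained for time $\gamma S\,\mathrm{polylog}\,S$, and the frequency bound is attained up to polylogarithmic factors. These bounds give a threshold for learning curves at step size $\gamma/2$. If the excess loss after $k$ steps is $O(k^{-\alpha})$ with a size-independent constant, then estimating a final prediction to constant accuracy takes classical polynomial time for $\alpha>1$, and is BQP-hard at small noise for $\alpha<1$.

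## I. Introduction

Quantum neural networks (QNNs) are parameterized quantum circuits fitted to data by gradient methods. Their outputs are trigonometric polynomials in the rotation angles, which makes Fourier analysis a natural tool. For classical networks, this tool led to the frequency principle (F-principle): training fits low frequencies before high ones [2,3]. Lu, Zhang, Li, Wei, Deng and Liu [1] formulated the principle for classical and quantum models together. Extending Ref. [4], they also showed that Pauli noise aligned with the rotation axes damps each Fourier component exponentially in its frequency. Discarding the high frequencies then gives an efficient classical simulation, on average over the angles.

These results suggest that the early training of a noisy QNN offers no quantum advantage, but they do not prove it. The guarantees of Refs. [1,4–7] concern random gates, and at low noise the exceptional angles include fault-tolerant computations. Training selects its angles and could head directly for this exceptional set. Whether it can do so is posed as an open question in Ref. [7] and discussed in Refs. [8,9].

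Other approaches cover different regimes. Trainable hard models can be built around a hard circuit fixed in advance [10], whereas here every non-Clifford gate starts at a random angle. Decomposing rotations into Clifford gates works at all angles for $\gamma\ge(2-\sqrt2)/4\approx0.146$. At weaker noise and random angles, its cost is exponential in the number of rotations [11,12]. The landscape patches of Ref. [13] shrink with the number of parameters, and their surrogates use quantum measurements when the center is generic.

In this work, we bound how quickly training can escape, and we construct networks that escape almost this quickly. The governing quantity is $T/\gamma$, the training time divided by the noise rate. Our first result says that the relevant frequencies grow at most linearly in $T$, at a speed that depends only on $\gamma$. Frequency here means frequency in the rotation angles, the notion that controls simulation in Ref. [1]. The result also holds for bounded periodic classical models with Gaussian parameter noise.

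*Classical simulation*—A single classical surrogate approximates the network and its gradient at every point of a Euclidean ball around a random initial point. We use it to simulate gradient descent. At fixed noise, a logarithmic number of steps takes polynomial time, even at inverse-polynomial accuracy. For stabilizer inputs and constant accuracy, $K$ steps of size $\gamma/2$ cost $n^{O(K)}$ times a polynomial, however weak the noise is.

*Matching constructions*—Below a constant noise rate, $S\,\mathrm{polylog}\,S$ such steps can turn a randomly initialized network into any given quantum computation with $S$ locations. In this sense, one gradient step is worth one quantum gate, up to logarithmic factors.

Several ingredients are known. Axis-aligned noise acts as heat flow on the angles [14], and derivative bounds for Gaussian smoothing are standard [15]. Our change of measure is the Gaussian case of Wang's dimension-free Harnack inequality [16]. Bounding the information gained per gradient step is familiar from Ref. [17], and the reduction of second moments to random Clifford circuits from Ref. [18]. Our constructions use the threshold theorem [19] and von Neumann's majority construction [20].

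Section II states the results and Section III discusses their scope. The proofs are in the Supplementary Material.

## II. Results

### A. Dimension-Free Frequency Principle

#### 1. Circuit, Noise and Training Model

*Circuit model.* The network acts on $n$ qubits. It alternates arbitrary Clifford gates with $L$ rotations $e^{-i\theta_jP_j/2}$, where $P_j$ is a Pauli operator and each angle is used once. The observable is
$$O=\sum_{l=1}^{J}c_lQ_l,\qquad \sum_l|c_l|\le1,$$
with Pauli operators $Q_l$ and real $c_l$. An input $x$ determines the initial state and may also determine the Clifford gates. The output $f_x(\theta)$ is the expectation value of $O$.

*Noise model.* As in Ref. [1], rotation $j$ is followed by the channel
$$\rho\mapsto(1-\gamma)\rho+\gamma P_j\rho P_j,\qquad 0<\gamma<\tfrac12 .$$

*Training model.* Given examples $(x_a,y_a)$ with $|y_a|\le1$, we run
$$\theta^{(k+1)}=\theta^{(k)}-h\nabla\mathcal L(\theta^{(k)}),\qquad
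\mathcal L(\theta)=\frac1N\sum_{a=1}^N\bigl(f_{x_a}(\theta)-y_a\bigr)^2. \tag{1}$$
The initial point $\theta^{(0)}$ is uniform on $[0,2\pi)^L$, and the iterates lie in $\mathbb R^L$. After $K$ steps the training time is $T=hK$.

We assume $0<h\le\gamma/2$ throughout, which guarantees that the loss never increases. This is the natural step scale for the class, since a chain of about $1/\gamma$ rotations about one axis already has curvature of order $1/\gamma$.

#### 2. Unified Theorem

Let $\xi$ be a standard Gaussian vector, and write
$$\mathsf H_vF(\theta)=\mathbb E\,F(\theta+\sqrt v\,\xi).$$
We call $f$ a *$\gamma$-smoothed model* if $f=\mathsf H_{4\gamma}F$ for a measurable $F:\mathbb T^L\to[-1,1]$. A bounded periodic classical model with Gaussian parameter noise has this form. So does every $f_x$ above, even if the Clifford gates are replaced by arbitrary fixed channels (Lemma 1).

Split $f=f^{\le\eta}+f^{>\eta}$ according to whether the Fourier mode $e^{i\omega\cdot\theta}$ has $\|\omega\|_2^2\le\eta$. For a QNN, $\omega\in\{0,\pm1\}^L$, so $\|\omega\|_2^2=\|\omega\|_1$. Thus $f^{\le\eta}$ is the truncation used in Ref. [1].

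**Theorem 1 (Frequency principle).** *Let $f$ be a $\gamma$-smoothed model, and fix $\eta\ge0$ and $0<\delta<1$. With probability at least $1-\delta$ over $\theta^{(0)}$, every $\theta\in\mathbb R^L$ satisfies*
$$\max\Bigl\{|f^{>\eta}(\theta)|,\ \sqrt{2\gamma}\,\|\nabla f^{>\eta}(\theta)\|\Bigr\}
\le\frac1{\sqrt\delta}\exp\Bigl(\frac{\|\theta-\theta^{(0)}\|^2}{2\gamma}-\gamma\eta\Bigr). \tag{2}$$
*If the models in Eq. (1) are $\gamma$-smoothed, then at every iterate up to time $T$ the right side is at most*
$$\delta^{-1/2}\exp\bigl(4T/\gamma-\gamma\eta\bigr). \tag{3}$$

The high-frequency part of the output and of its gradient therefore decays exponentially beyond $\eta=4T/\gamma^2$. No constant depends on $n$, $L$, the data, or a lower bound on the gradient. Because Eq. (2) holds for all $\theta$ at once, it also covers points chosen by any other optimizer.

### B. Classical Simulation of Training

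#### 1. Uniform Surrogates

We consider two types of initial state, each with its own cost function:

- **(i)** States whose Pauli expectation values can be computed in polynomial time, such as product states encoding arbitrary real features. Here $M(\kappa)=2^{O(\kappa/\gamma)}$.
- **(ii)** Pure stabilizer states. Here one may also take $M(\kappa)=(2n)^{O(\kappa)}$.

The implied constants are absolute. Running times count arithmetic operations, and $0<\varepsilon,\delta<1$.

**Theorem 2 (Surrogate on a ball).** *Fix an input $x$ of type (i) or (ii) and a radius $R$. Put $\kappa=R^2/\gamma+\ln\frac{2}{\varepsilon\delta}$. A randomized classical algorithm constructs a function $g$ such that, with probability at least $1-\delta$ over its coins and $\theta^{(0)}$,*
$$|f_x(\theta)-g(\theta)|\le\varepsilon,\qquad
\sqrt{2\gamma}\,\|\nabla f_x(\theta)-\nabla g(\theta)\|\le\varepsilon$$
*for all $\theta$ with $\|\theta-\theta^{(0)}\|\le R$. Constructing $g$, and evaluating $g$ and $\nabla g$, take time $\mathrm{poly}(n,L,J)\,M(\kappa)$.*

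In case (i), $g$ is the frequency truncation. This loses a factor $1/\gamma$ in the exponent compared with the constructions below. In case (ii), we recover that factor by merging Pauli paths that differ by an unbroken stabilizer. The resulting cost has the form obtained for locally scrambling circuits in Ref. [7]. Our circuits need not be locally scrambling, so Supp. II proves the counting bound that we need.

#### 2. Simulation of Gradient Descent

**Theorem 3 (Classical cost of training).** *Suppose that the training inputs and a test input $x$ are all of type (i), or all of type (ii). Let $T=hK$ and*
$$\kappa=\frac T\gamma+\ln\frac2{\varepsilon\delta}.$$
*Given $\theta^{(0)}$, a randomized classical algorithm runs in time $\mathrm{poly}(n,L,J,N,K)\,M(\kappa)$ and outputs vectors $\tilde\theta^{(k)}$ and numbers $\hat f_k$. With probability at least $1-\delta$ over its coins and $\theta^{(0)}$,*
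$$\|\tilde\theta^{(k)}-\theta^{(k)}\|\le\varepsilon\sqrt\gamma,\qquad
|\hat f_k-f_x(\theta^{(k)})|\le\varepsilon\qquad(0\le k\le K).$$

The theorem follows the full nonlinear dynamics, at any depth and connectivity. For fixed $\gamma$, its cost is $2^{O(T)}$ times a polynomial in the size, $K$, $1/\varepsilon$ and $1/\delta$.

### C. Networks That Attain the Speed Limit

We write $\tilde O(S)$ for $O(S\,\mathrm{polylog}\,S)$, with constants independent of $\gamma$.

**Theorem 4 (Training builds a quantum computation).** *There are absolute constants $\gamma_0,c>0$ such that the following holds for $0<\gamma\le\gamma_0$. Let $\mathcal C$ be a circuit of one- and two-qubit Clifford gates and Toffoli gates, with width $w$, depth $D$, and $S=wD\ge2$ locations. It takes one input bit $z$, starts its other qubits in $|0\rangle$, and outputs $1$ with probability $p_z$.*

*In time $\mathrm{poly}(S,1/\gamma)$ one can construct a network with $n,J=\tilde O(S)$ and $L=\tilde O(S)/\gamma$, one training example, and two test inputs $z=0,1$. The three inputs differ only in their initial states, which are product stabilizer states. For some $T_*=\gamma\,\tilde O(S)$:*

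*(a) For each $h\le\gamma/2$, with probability at least $0.99$ over $\theta^{(0)}$,*
$$\bigl|f_z(\theta^{(k)})-(\tfrac12-p_z)\bigr|\le0.02\qquad\text{for }z=0,1\text{ and all }k\ge T_*/h .$$

*(b) The functions $f_0^{\le\eta}$ and $f_1^{\le\eta}$ coincide for every $\eta\le cD/\gamma$.*

Take $\mathcal C$ to be a single wire of depth $D$, so that $p_z=z$. At time $T=\gamma\,\tilde O(D)$, the two outputs differ by at least $0.96$, while their truncations at $\eta=cD/\gamma$ agree. One truncation therefore errs by at least $0.48$. Hence the scale $T/\gamma^2$ in Theorem 1 is optimal up to a factor $\mathrm{polylog}(T/\gamma)$, with no complexity assumption.

Optimality of Theorem 3 is conditional. Suppose its cost at accuracy and failure probability $0.1$ could be reduced to $2^{(T/\gamma)^{1-b}}$ times a polynomial, for some $0<b<1$. Then every bounded-error quantum computation with $S$ locations could be decided classically in time $2^{S^{1-b}\,\mathrm{polylog}\,S}$. We know of no such algorithm.

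Noise is also essential to the dimension-free radius in Theorem 2. At $\gamma=0$, the same construction places a BQP-hard point within any inverse-polynomial distance of every initial point (Supp. IV).

### D. A Threshold for Learning Curves

Take $h=\gamma/2$ and stabilizer inputs. We say that a run has *decay $(A,\alpha)$* if
$$\mathcal L(\theta^{(k)})-\lim_{k'\to\infty}\mathcal L(\theta^{(k')})\le A\,(k+1)^{-\alpha}\qquad\text{for all }k\ge0 .$$
The limit need not be a global minimum.

**Corollary 1.** *Consider the task of outputting an estimate $\hat f$ such that*
$$\Pr\Bigl[\text{the run has decay }(A,\alpha)\text{ and }\limsup_{k\to\infty}|\hat f-f_x(\theta^{(k)})|>\varepsilon\Bigr]\le\delta .$$

*(a) For fixed $\alpha>1$, $A$, $\varepsilon$ and $\delta$, the task takes classical time $\mathrm{poly}(n,L,J,N)$, uniformly in $\gamma$.*

*(b) For fixed $0<\alpha<1$ and $\gamma\le\gamma_0$, the task is BQP-hard under randomized reductions, already for $A=1$ and $\varepsilon=\delta=0.1$.*

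## III. Conclusion and Outlook

We have shown that a randomly initialized noisy QNN can leave the classically simulable region only gradually. Its relevant frequencies grow at most linearly in training time, and so does the exponent of our simulation cost. Purpose-built networks attain the frequency bound up to polylogarithmic factors, and they perform any quantum computation in nearly linear training time. Within this model, a superpolynomial advantage at constant accuracy requires a slowly converging learning curve.

Several questions remain. Our proofs use each angle once, so they do not cover shared parameters or the re-uploading of a continuous feature. Optimizers that rescale coordinates, such as Adam, are covered by the bounds in terms of distance, but not by those in terms of time. We have not removed the polylogarithmic gaps or settled the boundary case $\alpha=1$. It is also open whether commonly used architectures come close to the speed limit.

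---

# Supplementary Material

Vector norms are Euclidean. For a function, $\|\cdot\|_2$ is the $L^2$ norm under the uniform probability measure on $\mathbb T^L$. The operator $\mathsf H_v$ multiplies the mode $e^{i\omega\cdot\theta}$ by $e^{-v\|\omega\|^2/2}$.

## I. Proof of Theorem 1

**Lemma 1.** *Each network output $f_x$ is $\gamma$-smoothed. For any $\gamma$-smoothed models,*
$$\|\nabla f\|\le\frac1{2\sqrt\gamma},\qquad \|\nabla^2\mathcal L\|_{\rm op}\le\frac2\gamma . \tag{S1}$$
*The loss is nonincreasing along Eq. (1), and for $k<k'$,*
$$\|\theta^{(k')}-\theta^{(k)}\|^2\le2h(k'-k)\bigl[\mathcal L(\theta^{(k)})-\mathcal L(\theta^{(k')})\bigr]. \tag{S2}$$
*In particular, $\|\theta^{(k)}-\theta^{(0)}\|^2\le8hk$.*

*Proof.* Write a density matrix in blocks with respect to the eigenspaces of $P_j$. The noisy rotation fixes the diagonal blocks and multiplies the off-diagonal blocks by $(1-2\gamma)e^{\mp i\theta_j}$. Averaging over a Gaussian shift of $\theta_j$ with variance $4\gamma$ contributes a factor $e^{-2\gamma}$.

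Let $F$ be the output of the same circuit with $1-2\gamma$ replaced by $(1-2\gamma)e^{2\gamma}\in(0,1]$. This is a valid noisy circuit, so $|F|\le1$. Each angle occurs once, so the shifts average independently and $f_x=\mathsf H_{4\gamma}F$.

Put $v=4\gamma$ and let $u$ be a unit vector. Differentiating the Gaussian kernel gives
$$\partial_uf=v^{-1/2}\,\mathbb E\bigl[F(\theta+\sqrt v\xi)\,u\cdot\xi\bigr],\qquad
\partial_u^2f=v^{-1}\,\mathbb E\bigl[F(\theta+\sqrt v\xi)\bigl((u\cdot\xi)^2-1\bigr)\bigr].$$
By Cauchy–Schwarz, $\|\nabla f\|\le v^{-1/2}$ and $\|\nabla^2f\|_{\rm op}\le\sqrt2/v$. The Hessian of $(f-y)^2$ is $2\nabla f\nabla f^{\mathsf T}+2(f-y)\nabla^2f$. Its norm is at most $(2+4\sqrt2)/v\le2/\gamma$, which proves Eq. (S1).

Taylor's theorem and $h\le\gamma/2$ show that one step lowers the loss by at least
$$\Bigl(h-\frac{h^2}\gamma\Bigr)\|\nabla\mathcal L(\theta^{(k)})\|^2\ge\frac{\|\theta^{(k+1)}-\theta^{(k)}\|^2}{2h}.$$
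Summing and applying Cauchy–Schwarz gives Eq. (S2). The last claim follows from $0\le\mathcal L\le4$. ∎

**Lemma 2.** *Let $\Phi\in L^2(\mathbb T^L)$ be real, and put $e=\mathsf H_{2\gamma}\Phi$ and $Z=\mathsf H_{2\gamma}(\Phi^2)(\theta^{(0)})$. Then $\mathbb E_{\theta^{(0)}}Z=\|\Phi\|_2^2$, and every $\theta$ satisfies*
$$\max\bigl\{|e(\theta)|,\ \sqrt{2\gamma}\,\|\nabla e(\theta)\|\bigr\}\le\sqrt Z\,\exp\Bigl(\frac{\|\theta-\theta^{(0)}\|^2}{2\gamma}\Bigr).$$

*Proof.* The first claim holds because the uniform measure is translation invariant.

Write $\theta=\theta^{(0)}+\sqrt{2\gamma}\,a$ and $\ell_a(\xi)=\exp(a\cdot\xi-\|a\|^2/2)$. Shifting the Gaussian gives
$$e(\theta)=\mathbb E\bigl[\Phi(\theta^{(0)}+\sqrt{2\gamma}\,\xi)\,\ell_a(\xi)\bigr].$$
For a unit vector $u$, the quantity $\sqrt{2\gamma}\,\partial_ue(\theta)$ is the same expectation with an extra factor $u\cdot(\xi-a)$. Since $\ell_a^2=\exp(\|a\|^2)\,\ell_{2a}$,
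$$\mathbb E\,\ell_a^2=\exp(\|a\|^2),$$
$$\mathbb E\bigl[(u\cdot(\xi-a))^2\ell_a^2\bigr]=\bigl(1+(u\cdot a)^2\bigr)\exp(\|a\|^2)\le\exp(2\|a\|^2).$$
Cauchy–Schwarz gives both bounds. ∎

*Proof of Theorem 1.* We have $f^{>\eta}=\mathsf H_{2\gamma}\Phi$ with $\Phi=\mathsf H_{2\gamma}F^{>\eta}$. By Parseval, $\|\Phi\|_2\le e^{-\gamma\eta}$. Markov's inequality gives $Z\le e^{-2\gamma\eta}/\delta$ with probability at least $1-\delta$. On this event, Lemma 2 gives Eq. (2) for every $\theta$. Lemma 1 then gives Eq. (3). ∎

## II. Pauli Path Surrogates

**Proposition 1.** *Fix an input of type (i) or (ii) and $0<\zeta<1$. A randomized classical algorithm, independent of $\theta^{(0)}$, constructs $g$ such that*
$$f_x-g=\mathsf H_{2\gamma}\Phi,\qquad \mathbb E_{\rm coins}\|\Phi\|_2^2\le\zeta^2 .$$
*Constructing $g$, and evaluating $g$ and $\nabla g$, take time $\mathrm{poly}(n,L,J)\,M(\ln(2/\zeta))$.*

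Since $\|\sum_lc_l\Phi_l\|_2^2\le\sum_l|c_l|\,\|\Phi_l\|_2^2$, it suffices to treat one Pauli observable $Q$. We move all Clifford gates to the start of the circuit. This conjugates the axes $P_j$ and gives a new initial state $\rho$ of the same type.

### A. Paths and Frequency Truncation

We use the path expansion of Refs. [1,4]. In the Heisenberg picture, noisy rotation $j$ fixes a Pauli operator $s$ that commutes with $P_j$. It maps an anticommuting one to
$$(1-2\gamma)\bigl(\cos\theta_j\;s+\sin\theta_j\;iP_js\bigr).$$
A *path* $\mathbf s=(s_L,\dots,s_0)$ starts at $s_L=Q$ and chooses one term at each branching. Let $m_{\mathbf s}(\theta)$ be the product of its sines and cosines, and let its degree $|\mathbf s|$ be their number. Then
$$f_x(\theta)=\sum_{\mathbf s}(1-2\gamma)^{|\mathbf s|}\,m_{\mathbf s}(\theta)\operatorname{Tr}(s_0\rho).$$

Every Fourier mode of $m_{\mathbf s}$ has $\|\omega\|^2=|\mathbf s|$. Where two paths first differ, one has a sine and the other a cosine, so their monomials are orthogonal. Moreover, $\|m_{\mathbf s}\|_2^2=2^{-|\mathbf s|}$. This is the probability of $\mathbf s$ when each branch is chosen by a fair coin. We call a path so chosen a *random path*.

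Let $g$ be the sum over a set of retained paths that does not depend on $\theta$. Then $f_x-g=\mathsf H_{2\gamma}\Phi$, where $\Phi$ is the sum over discarded paths with $1-2\gamma$ replaced by $(1-2\gamma)e^{\gamma}\le e^{-\gamma}$. Orthogonality gives
$$\|\Phi\|_2^2\le\mathbb E_{\mathbf s}\Bigl[\mathbf 1(\mathbf s\text{ is discarded})\,e^{-2\gamma|\mathbf s|}\operatorname{Tr}(s_0\rho)^2\Bigr]. \tag{S3}$$

In case (i), retain the paths of degree at most $\eta=\lceil\gamma^{-1}\ln(1/\zeta)\rceil$. Then $\|\Phi\|_2\le\zeta$. A depth-first search that abandons a path at its $(\eta+1)$-th branching lists the retained paths in time $2^\eta\,\mathrm{poly}(n,L)$. This proves Proposition 1 in case (i).

### B. Counting Relevant Pauli Operators

Now let $\rho$ be a pure stabilizer state. Identify Pauli operators, up to phase, with vectors in $\mathbb F_2^{2n}$, and let $\langle\cdot,\cdot\rangle$ be the symplectic form. A subspace is *isotropic* if the form vanishes on it.

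Let $\Lambda_0$ be the subspace of stabilizers of $\rho$, and define the symplectic involutions $\tau_j(s)=s+\langle s,P_j\rangle P_j$. A random path is generated by $s_{j-1}=\tau_j^{b_j}s_j$, with independent fair bits $b_j$. The value $\operatorname{Tr}(s_0\rho)^2$ is $1$ if $s_0\in\Lambda_0$ and $0$ otherwise. In the first case we say that the path *succeeds*.

Define
$$\Lambda_j=\tau_j^{b_j}\cdots\tau_1^{b_1}\Lambda_0,\qquad q_j(s)=\Pr[s\in\Lambda_j],$$
$$\Sigma_j=\{s\in\Lambda_0:\langle s,P_i\rangle=0\text{ for all }i\le j\}.$$
Given $b_{j+1},\dots,b_L$, the success probability is $q_j(s_j)$. The subspace $\Lambda_j$ is isotropic and always contains $\Sigma_j$. Hence $q_j$ is constant on cosets of $\Sigma_j$ and vanishes outside $\Sigma_j^\perp$.

**Lemma 3.** *Let $U$ be a fixed isotropic subspace, and put $d=\dim U-\dim(U\cap\Sigma_j)$. Then*
$$X_j(U)=\dim U-\dim(U\cap\Lambda_j)$$
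*stochastically dominates the binomial distribution $\mathrm{Bin}(d,\frac12)$.*

*Proof.* We use induction on $j$. For $j=0$, we have $X_0(U)=d$. If all of $U$ commutes with $P_j$, neither intersection changes from $j-1$ to $j$.

Otherwise, $U'=U\cap P_j^\perp$ has codimension one in $U$, and
$$U\cap\Sigma_j=U'\cap\Sigma_{j-1},\qquad U'\cap\Lambda_j=U'\cap\Lambda_{j-1}.$$
Thus $X_{j-1}(U')$ dominates $\mathrm{Bin}(d-1,\frac12)$ by induction. Also $X_j(U)=X_{j-1}(U')+\chi$, where $\chi=1$ if $\Lambda_j$ misses $U\setminus U'$ and $\chi=0$ otherwise.

Condition on $\Lambda_{j-1}$. If $\chi=0$ for both values of $b_j$, there are $u,u'\in U\setminus U'$ with $u\in\Lambda_{j-1}$ and $u'+P_j\in\Lambda_{j-1}$. But $\langle u,u'+P_j\rangle=1$, which contradicts the isotropy of $\Lambda_{j-1}$. So $\chi=1$ with conditional probability at least $\frac12$, which completes the induction. ∎

**Lemma 4.** *For $0<\nu\le1$ and every $j$, the number of cosets of $\Sigma_j$ on which $q_j\ge\nu$ is at most*
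$$B_\nu=(2/\nu)^{12+8\ln(2n)}.$$

*Proof.* Work in the symplectic space $\Sigma_j^\perp/\Sigma_j$. Let $\bar\Lambda=\Lambda_j/\Sigma_j$, and let $\mathcal H$ be the set of cosets to be counted.

A subspace $W$ of dimension $d$ contains an isotropic subspace of dimension $d'\ge d/2$. Its preimage $U$ is isotropic, and the codimension of $W\cap\bar\Lambda$ in $W$ is at least $X_j(U)$. Lemma 3 and Hoeffding's inequality give
$$\Pr\bigl[\dim(W\cap\bar\Lambda)>\tfrac78d\bigr]\le\Pr\bigl[\mathrm{Bin}(d',\tfrac12)\le d'/4\bigr]\le e^{-d/16}. \tag{S4}$$

Suppose $d\ge d_0=16\ln(2/\nu)$. By the definition of $\mathcal H$,
$$\mathbb E\,|\mathcal H\cap W\cap\bar\Lambda|\ge\nu\,|\mathcal H\cap W|.$$
The event in Eq. (S4) contributes at most $\frac\nu2|\mathcal H\cap W|$ to this expectation. So some outcome $W'=W\cap\bar\Lambda$ satisfies
$$\dim W'\le\tfrac78d,\qquad |\mathcal H\cap W'|\ge\tfrac\nu2|\mathcal H\cap W|.$$

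Start from the whole space and repeat until the dimension is below $d_0$. Since $d_0>8/7$, this takes at most $\log_{8/7}(2n)\le8\ln(2n)$ rounds. The last subspace has at most $2^{d_0}\le(2/\nu)^{12}$ elements, and each round loses at most a factor $2/\nu$. ∎

### C. The Merged Surrogate

Put $\nu=\zeta^2/2$ and sample $M_0=\lceil(L+1)B_\nu/\nu\rceil$ independent random paths. Let $\mathcal B_j$ be the set of cosets $s_j+\Sigma_j$ that they visit. Retain a path if its coset lies in $\mathcal B_j$ for every $0\le j\le L$.

*Error.* By Eq. (S3), $\mathbb E\|\Phi\|_2^2$ is at most the probability that a fresh random path succeeds and is discarded. There are two cases.

First, the path may have $q_j(s_j)<\nu$ for some $j$. The event that $j$ is the largest such index depends only on $b_{j+1},\dots,b_L$. Conditional on these bits, the path succeeds with probability below $\nu$. This case therefore contributes at most $\nu$ in total.

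Otherwise, the path visits a coset with $q_j\ge\nu$ that all samples missed. A coset visited with probability $p$ contributes $p(1-p)^{M_0}\le1/M_0$. By Lemma 4, this case contributes at most $(L+1)B_\nu/M_0\le\nu$. Hence $\mathbb E\|\Phi\|_2^2\le\zeta^2$.

*Evaluation.* For a Pauli operator $s$ with any phase, put $G_j(s)=0$ if its coset is outside $\mathcal B_j$. Otherwise put $G_0(s)=\operatorname{Tr}(s\rho)$ and
$$G_j(s)=\begin{cases}
G_{j-1}(s),& sP_j=P_js,\\
(1-2\gamma)\bigl[\cos\theta_j\,G_{j-1}(s)+\sin\theta_j\,G_{j-1}(iP_js)\bigr],& sP_j=-P_js .
\end{cases}$$
Then $g=G_L(Q)$.

Let $\sigma$ be a signed stabilizer of $\rho$ that commutes with $P_1,\dots,P_j$. Since $\sigma\rho=\rho$, induction gives $G_j(s\sigma)=G_j(s)$. Phases also factor out of $G_j$. It is therefore enough to store one value for each of the at most $M_0$ cosets in $\mathcal B_j$. Gaussian elimination identifies the coset of an operator and its phase relative to the stored representative. Differentiating the recurrence gives $\nabla g$.

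Finally, $M_0\le(L+1)(2n)^{O(\ln(2/\zeta))}$. This proves Proposition 1 in case (ii). ∎

## III. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Apply Proposition 1 with $\zeta=\varepsilon\sqrt\delta\,e^{-R^2/(2\gamma)}$, so that $\ln(2/\zeta)\le\kappa$. The variable $Z$ of Lemma 2 has mean at most $\zeta^2$. With probability at least $1-\delta$ it is at most $\zeta^2/\delta$, and Lemma 2 then gives both bounds on the whole ball. ∎

*Proof of Theorem 3.* Write $x_0=x$ for the test input, and set
$$R=\sqrt{8T}+\sqrt\gamma,\qquad u=\frac\varepsilon3e^{-2T/\gamma},\qquad \zeta=u\sqrt{\delta/2}\;e^{-R^2/(2\gamma)}.$$
Then $\ln(2/\zeta)=O(\kappa)$. Use Proposition 1 to construct $g_a$ for $a=0,\dots,N$. Put $e_a=f_{x_a}-g_a$, let $Z_a$ be the corresponding variable of Lemma 2, and let $u_a=\sqrt{Z_a}\,e^{R^2/(2\gamma)}$. By Markov's inequality, with probability at least $1-\delta$,
$$u_0^2+\frac1N\sum_{a=1}^Nu_a^2\le u^2 .$$
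Assume that this event holds.

The algorithm runs gradient descent from $\theta^{(0)}$, with step size $h$, on
$$\tilde{\mathcal L}=\frac1N\sum_{a=1}^N(g_a-y_a)^2.$$
It outputs the iterates $\tilde\theta^{(k)}$ and the values $\hat f_k=g_0(\tilde\theta^{(k)})$.

On the ball of radius $R$ about $\theta^{(0)}$, Lemma 2 gives $|e_a|\le u_a$ and $\|\nabla e_a\|\le u_a/\sqrt{2\gamma}$. Together with Eq. (S1), this yields
$$\begin{aligned}
\|\nabla\tilde{\mathcal L}-\nabla\mathcal L\|
&\le\frac2N\sum_{a=1}^N\bigl(|e_a|\,\|\nabla f_{x_a}\|+2\|\nabla e_a\|+|e_a|\,\|\nabla e_a\|\bigr)\\
&\le\frac2{\sqrt\gamma}\Bigl(\frac u2+\sqrt2\,u+\frac{u^2}{\sqrt2}\Bigr)\le\frac{6u}{\sqrt\gamma}.
\end{aligned}$$

Let $d_k=\|\tilde\theta^{(k)}-\theta^{(k)}\|$. If $d_k\le\sqrt\gamma$, then $\tilde\theta^{(k)}$ lies in the ball by Lemma 1. Since $\nabla\mathcal L$ is $(2/\gamma)$-Lipschitz,
$$d_{k+1}\le\Bigl(1+\frac{2h}\gamma\Bigr)d_k+\frac{6hu}{\sqrt\gamma}.$$
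Induction from $d_0=0$ gives, for all $k\le K$,
$$d_k\le3u\sqrt\gamma\,\bigl[(1+2h/\gamma)^k-1\bigr]\le\varepsilon\sqrt\gamma .$$
Finally, $|\hat f_k-f_x(\theta^{(k)})|\le u+d_k/(2\sqrt\gamma)\le\varepsilon$. ∎

## IV. Proof of Theorem 4

We use the measurement-free threshold theorem in the following form. A location is a gate or an idle qubit in one layer. A qubit is *live* from its introduction until it is discarded.

**Threshold theorem [19].** *There is a constant $p_{\rm th}>0$ such that $\mathcal C$ can be compiled efficiently into a circuit $\mathcal C'$ with $\tilde O(S)$ locations and depth at least $D$. It uses one- and two-qubit Clifford gates, Toffoli gates, fresh qubits in $|0\rangle$, and discards. The input bit is supplied in repeated form, and the output is the majority of a block of $\mathrm{polylog}\,S$ qubits. If each location independently suffers an arbitrary fault with probability at most $p_{\rm th}$, the output distribution is within $0.01$ of that of $\mathcal C$ in total variation.*

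In our network, fresh qubits wait untouched until they are introduced, and discarded qubits are never touched again.

### A. Trainable Blocks

Set
$$p_*=\min\Bigl\{\frac{p_{\rm th}}{13},\frac1{4200}\Bigr\},\quad \gamma_0=\frac{p_*}4,\quad r=\Bigl\lfloor\frac{p_*}{2\gamma}\Bigr\rfloor,\quad \lambda=(1-2\gamma)^r.$$
Then $r\ge p_*/(4\gamma)$ and $p_*/4\le1-\lambda\le p_*$.

A *block* consists of $r$ consecutive noisy rotations about one axis, each with its own parameter. It has a target angle $\varphi$. Let $\psi\in(-\pi,\pi]$ be the sum of its parameters minus $\varphi$, modulo $2\pi$.

Relative to the ideal rotation by $\varphi$, the block multiplies the off-diagonal terms by $\lambda e^{\mp i\psi}$. If $|\psi|\le p_*/4$, then $|\lambda e^{-i\psi}-\lambda|\le1-\lambda$. So
$$\lambda e^{-i\psi}=\lambda+(1-\lambda)\chi\qquad\text{with }|\chi|\le1 .$$
Every point of the unit disc is an average of points on the unit circle. The block is therefore a mixture of rotations, and it performs exactly the target rotation with probability at least $1-p_*$. These choices are independent between blocks.

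### B. The Bare Circuit

Write each Toffoli gate of $\mathcal C'$ with Clifford gates and seven single-qubit rotations by $\pm\pi/4$. Replace each rotation by a block with that target. After each layer, also apply a $Z$-block and an $X$-block with target $0$ to every live qubit. Each location now has at most $13$ blocks. If all $|\psi|\le p_*/4$, its fault probability is at most $p_{\rm th}$.

We next reduce the output to one qubit, following Ref. [20]. Majority has a NAND formula of logarithmic depth. Implement a NAND or three-bit majority gate by copying its inputs to fresh qubits and computing into a fresh target with at most three Toffoli gates. The original inputs and the target are subsequently used only as controls or measured, so we may treat them as classical bits. Each such gate errs with probability at most $21p_*\le0.005$.

Evaluate each node of the formula three times, using independent copies of its subcircuits, and take the noisy majority. Condition on the bits output by $\mathcal C'$. If the two children of a node each err with probability at most $0.01$, the node errs with probability at most
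$$3(0.025)^2+0.005<0.01.$$
The size grows by a constant factor per level, so the decoder has size $\mathrm{polylog}\,S$.

The resulting *bare circuit* has $m=\tilde O(S)$ blocks. If all $|\psi_i|\le p_*/4$, its output qubit satisfies
$$\bigl|\tfrac12\langle Z_{\rm out}\rangle-(\tfrac12-p_z)\bigr|\le0.02. \tag{S5}$$

### C. A Single Training Example

Let block $i$ have axis $A_i$ and target $\varphi_i$. Add two probe qubits $a_i,b_i$. Immediately before the block, apply the Clifford gate
$$V_i=\frac{I+A_i}2+\frac{I-A_i}2X_{b_i}.$$
Change the axis of the block, and of its noise, to $A_iZ_{a_i}$. No other gate touches these probes. Add one idle flag qubit, and measure
$$O=\frac12Z_{\rm out}Z_{\rm flag}+\frac\mu{4m}\sum_{i=1}^m\bigl(\cos\varphi_i\,X_{a_i}+\sin\varphi_i\,Y_{a_i}Z_{b_i}\bigr).$$
For $0<\mu\le1$, the absolute values of the coefficients sum to at most $1$. Theorem 4 uses $\mu=1$.

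*Test inputs.* Start each $a_i$ in $|0\rangle$, each $b_i$ in $|+\rangle$, and the flag in $|0\rangle$. Supply $z$ to the bare circuit. Then $V_i$ acts trivially, block $i$ acts with axis $A_i$, and the probe terms of $O$ vanish. Thus $f_z$ equals $\frac12\langle Z_{\rm out}\rangle$ for the bare circuit, at every $\theta$.

*Training input.* Start each $a_i$ and the flag in $|+\rangle$, and all other qubits in $|0\rangle$. Use the label $y=1$. The first term of $O$ now vanishes.

Just after $V_i$, the state is stabilized by $X_{a_i}$ and $A_iZ_{b_i}$. With $\phi_i=\varphi_i+\psi_i$, the block acts in the Heisenberg picture as
$$X_{a_i}\mapsto\lambda\bigl(\cos\phi_i\,X_{a_i}-\sin\phi_i\,A_iY_{a_i}\bigr),$$
$$Y_{a_i}Z_{b_i}\mapsto\lambda\bigl(\cos\phi_i\,Y_{a_i}Z_{b_i}+\sin\phi_i\,X_{a_i}A_iZ_{b_i}\bigr).$$
The two expectation values are $\lambda\cos\phi_i$ and $\lambda\sin\phi_i$, and later gates do not change them. The training output is therefore
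$$f_{\rm tr}(\theta)=\frac{\mu\lambda}{4m}\sum_{i=1}^m\cos\psi_i. \tag{S6}$$

### D. Convergence

One gradient step on $\mathcal L=(1-f_{\rm tr})^2$ gives
$$\psi_i\mapsto\psi_i-\beta_k\sin\psi_i,\qquad \beta_k=\frac{hr\mu\lambda\,\bigl(1-f_{\rm tr}(\theta^{(k)})\bigr)}{2m}.$$
Since $|f_{\rm tr}|\le\frac14$ and $\lambda\ge0.99$, we have $\beta\le\beta_k<1$, where $\beta=hr\mu/(4m)$.

For $0<\psi<\pi$, the new value $\psi'$ lies in $(0,\psi)$. On $[\psi',\psi]$, the sine is at most $(1+\beta_k)\sin\psi\le2\sin\psi$. Hence
$$\ln\tan\frac\psi2-\ln\tan\frac{\psi'}2=\int_{\psi'}^{\psi}\frac{dt}{\sin t}\ge\frac{\beta_k}2 .$$
Negative $\psi$ is symmetric.

Initially each $\psi_i$ is uniform, so $\Pr[\tan(|\psi_i|/2)>100m]\le1/(100m)$. With probability at least $0.99$, we therefore have
$$|\psi_i^{(k)}|\le200m\,e^{-\beta k/2}\qquad\text{for all }i,k. \tag{S7}$$
Since $\beta\ge h\mu p_*/(16\gamma m)$, all $|\psi_i|\le p_*/4$ once
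$$hk\ge T_*=\frac{32\gamma m}{\mu p_*}\ln\frac{800m}{p_*}.$$
For $\mu=1$, this is $\gamma\,\tilde O(S)$. Equation (S5) proves part (a).

### E. Frequencies

Expand the bare circuit in Pauli paths, leaving its Clifford gates in place. Consider a path at the end of a layer of $\mathcal C'$, after the added blocks. If it acts nontrivially on a live qubit, it anticommutes with the $X$-block or the $Z$-block on that qubit. It then gains at least $r$ trigonometric factors in that layer.

A path of degree below $Dr$ is therefore trivial on all live qubits at the end of some layer. It is also trivial on discarded qubits, since neither the later gates nor the observable act on them. It is thus supported on qubits not yet introduced, and earlier gates leave it unchanged. These qubits start in $|0\rangle$, so the contribution of the path is independent of $z$.

Since $r\ge p_*/(4\gamma)$, part (b) follows with $c=p_*/8$. ∎

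*Remark.* At $\gamma=0$, the block length $r$ can be arbitrary. Subtracting $\psi_i/r$ from each angle in block $i$ makes every block exact and moves $\theta$ by at most $\pi\sqrt{m/r}$. This proves the claim about noiseless networks in Section II C.

## V. Proof of Corollary 1

*Part (a).* Suppose the run has decay $(A,\alpha)$. Apply Eq. (S2) between steps $2^i-1$ and $2^{i+1}-1$. With $h=\gamma/2$, every iterate in this range is within distance $\sqrt{\gamma A}\,2^{-i(\alpha-1)/2}$ of the first. Summing over $i\ge j$ and using Eq. (S1) gives, for every $k\ge K=2^j-1$,
$$|f_x(\theta^{(k)})-f_x(\theta^{(K)})|\le\frac{\sqrt A}2\cdot\frac{2^{-j(\alpha-1)/2}}{1-2^{-(\alpha-1)/2}}.$$
Choose $j$, depending only on $A$, $\alpha$ and $\varepsilon$, so that the right side is at most $\varepsilon/2$. Apply Theorem 3 in case (ii) for $K$ steps with accuracy $\varepsilon/2$. Here $T/\gamma=K/2$ is a constant, so the running time is polynomial, uniformly in $\gamma$.

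*Part (b).* Given an instance of a BQP problem, let $\mathcal C$ be a circuit deciding it. Use the network of Supp. IV with a smaller $\mu$.

On the event (S7), all $\psi_i$ tend to zero. Equation (S6) and $1-\cos\psi\le\min\{2,|\psi|\}$ bound the excess loss at step $k$ by
$$2\mu\min\bigl\{1,\ 200m\,e^{-\beta k/2}\bigr\}\le2\mu\,e^{1-k/k_1},\qquad k_1=\frac2\beta\ln(200m).$$
With $h=\gamma/2$, we have $1\le k_1=O(\mu^{-1}m\ln(2m))$. Moreover,
$$(k+1)^\alpha e^{-k/k_1}\le k_1^\alpha\,(1+k/k_1)\,e^{-k/k_1}\le k_1^\alpha .$$
The run therefore has decay $(A,\alpha)$ with
$$A=2e\,\mu k_1^\alpha=O\bigl(\mu^{1-\alpha}(m\ln(2m))^\alpha\bigr).$$
Since $\alpha<1$, an inverse-polynomial $\mu$ makes $A\le1$, and $T_*$ remains polynomial.

By Eq. (S5), the limiting test output is within $0.02$ of $\frac12-p_z$, whose absolute value is at least $\frac16$. An estimate with error $0.1$ has the correct sign. It therefore decides the instance with probability at least $0.99-0.1>\frac23$. ∎
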